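\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}_b}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\BS}{\mathsf{BS}}
\newcommand{\GT}{\mathsf{GT}}
\newcommand{\bigo}{\mathcal{O}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

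\begin{document}

\title[Variance estimation with backward sampling: a short proof]{Variance estimation with backward sampling: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the backward sampling estimators of the asymptotic variance of a particle filter due to Janati El Idrissi, Le Corff and Petetin. Their main theorem gives convergence in $\mathbf{L}_2$ when the transition densities are positive and bounded, and the rate $1/\sqrt N$ when they are also bounded away from zero. We give a short proof, which combines the Efron--Stein inequality with a one-step bound on the row sums of a matrix. It yields the rate, with an explicit constant, under none of these three conditions. The corresponding theorem for the \textit{PaRIS} estimator follows by averaging. As an application, we recover the consistency of the variance estimator for the Forward Filtering Backward Smoothing algorithm.
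\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms approximate the conditional laws of the states of a \emph{Hidden Markov Model} by a population of $N$ particles, which are repeatedly weighted, resampled and moved. Their error obeys a Central Limit Theorem \cite{delmoral,chopin}. To turn this theorem into an error bar, one has to estimate the limiting variance, preferably from the run that produced the approximation.

Such an estimator was found by Chan and Lai \cite{chan}, who read it off the genealogy of the particles. Lee and Whiteley \cite{lee}, building on \cite{cerou}, related it to a family of measures indexed by coalescence patterns, and showed that each measure is estimated without bias and with mean squared error $\bigo(1/N)$. Martingale arguments have extended this theory to adaptive algorithms \cite{du} and to general second order Feynman--Kac averages \cite{chr}. These estimators use ancestral lines, and they deteriorate when the lines merge. One remedy is to truncate the genealogy \cite{olssondouc}. Another, proposed by Janati El Idrissi, Le Corff and Petetin \cite{jlp}, is to replace it by backward sampling.

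The main theorem of \cite{jlp} is its Theorem~4.4 (we use the numbering of the arXiv version), which states that the backward sampling estimators of the coalescence measures converge in $\mathbf{L}_2$. Its proof takes about thirteen pages \cite[Sections~A.4 and~A.9]{jlp}. It sorts tuples of indices by their coincidences, bounds moments of every order, and removes the remainder terms by uniform integrability and a generalized dominated convergence theorem. The rate is obtained under strong mixing, which excludes Gaussian transitions. The faster estimator modelled on the \textit{PaRIS} algorithm \cite{paris} requires a second analysis of similar length.

The contribution of this paper is a proof from first principles which needs none of these steps. The estimator is a weighted sum over pairs of trajectories. By the Efron--Stein inequality, the variance added at time $t$ is controlled by the sum, over the particles $i$, of the squared weight of the pairs that end at $i$. By Jensen's inequality, the mean of this sum grows by at most a constant factor per time step, and the sum equals $1/N$ at time $0$. No bound on the transition densities enters, so the result is stronger than the original one. The same argument covers genealogy tracing, and the \textit{PaRIS} estimator is an average of estimators to which it applies.

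Sections~\ref{sec:notations} and~\ref{sec:smc} set up the model and recall the theorem of \cite{jlp}. Section~\ref{sec:main} states our version and its consequences for the filter, and Section~\ref{sec:ffbs} treats the smoother. The proofs are gathered in the appendix. That of the main theorem is contained in Sections~\ref{proof:prelim}--\ref{proof:main}.

\section{Notations}
\label{sec:notations}

Let $(\X,\mathcal X)$ be a measurable space. We write $\Fb(\X^n)$ for the bounded measurable real functions on $\X^n$, $|h|_\infty$ for the supremum norm, $\one$ for the unit function and $\ind$ for indicators. For a measure $\mu$ and a kernel $K$, we set $\mu(h):=\int h\,\rmd\mu$ and $K[h](x):=\int K(x,\rmd y)h(y)$. Tensor products are given by $(f\otimes f')(x,x'):=f(x)f'(x')$ and $f^{\otimes2}:=f\otimes f$. A function of some coordinates of a path is also regarded as a function of the whole path. Finally, $[N]:=\{1,\dots,N\}$, $x_{s:t}:=(x_s,\dots,x_t)$, $\Var$ is the variance and $\|\cdot\|_2$ is the $\mathbf{L}_2$ norm.

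\section{Sequential Monte Carlo}
\label{sec:smc}

\subsection{Definitions}

The model consists of a probability measure $\M_0$, Markov kernels $(\M_t)_{t\ge1}$ and measurable potentials $(g_t)_{t\ge0}$ on $\X$. We keep the two standing assumptions of \cite{jlp}.
\begin{itemize}
\item[(\textbf{A1})] For a $\sigma$-finite measure $\nu$ and measurable functions $m_t$, we have $\M_0(\rmd x)=m_0(x)\nu(\rmd x)$ and $\M_t(y,\rmd x)=m_t(y,x)\nu(\rmd x)$ for $t\ge1$.
\item[(\textbf{A2})] For a finite constant $G_\infty$, we have $0<g_t\le G_\infty$ for every $t\ge0$.
\end{itemize}
Set
\[
\gamma_{0:t}(\rmd x_{0:t}):=\M_0(\rmd x_0)\prod_{s=1}^t g_{s-1}(x_{s-1})\M_s(x_{s-1},\rmd x_s),
\]
and let $\gamma_t$ be the marginal of $x_t$. For $s\le t$ and a bounded function $H$ of $x_{s:t}$, put
\[
\mathbf Q_{s+1:t}[H](x_s):=\int H(x_{s:t})\prod_{n=s+1}^t g_{n-1}(x_{n-1})\M_n(x_{n-1},\rmd x_n).
\]

\subsection{Particle filter}

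Fix $N\ge2$ and draw $\xi_0^1,\dots,\xi_0^N$ independently from $\M_0$. The weights at time $t$ are
\[
\omega_t^k:=g_t(\xi_t^k),\qquad \Omega_t:=\sum_{k=1}^N\omega_t^k,\qquad \W_t^k:=\omega_t^k/\Omega_t .
\]
At time $t\ge1$, independently for each $i\in[N]$, the algorithm picks an ancestor $A_{t-1}^i$, equal to $k$ with probability $\W_{t-1}^k$, and draws $\xi_t^i$ from $\M_t(\xi_{t-1}^{A_{t-1}^i},\cdot)$. The approximation of $\gamma_t(h)$ is
\[
\gamma_t^N(h):=\Big(\prod_{s=0}^{t-1}\frac{\Omega_s}{N}\Big)\frac1N\sum_{i=1}^N h(\xi_t^i).
\]
Let $\F_t$ be generated by everything drawn at times $0,\dots,t$, and let $\F_{-1}$ be trivial. We write $\E_{t-1}$ and $\Var_{t-1}$ for the mean and variance given $\F_{t-1}$. For $t\ge1$, given $\F_{t-1}$, the particles $\xi_t^i$ are i.i.d.\ with density
\[
p_t^N(x):=\sum_{k=1}^N\W_{t-1}^k m_t(\xi_{t-1}^k,x).
\]
In particular $p_t^N(\xi_t^i)>0$ almost surely. \emph{Genealogy tracing} and \emph{backward sampling} correspond to the stochastic matrices
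\[
\beta_t^{\GT}(i,k):=\ind_{A_{t-1}^i=k},\qquad
\beta_t^{\BS}(i,k):=\frac{\W_{t-1}^k m_t(\xi_{t-1}^k,\xi_t^i)}{p_t^N(\xi_t^i)} .
\]

\subsection{Asymptotic variance estimation}

Let $\B_t:=\{0,1\}^{t+1}$, with zero element $\zero$ and unit vectors $e_0,\dots,e_t$. Two copies of the chain may move independently or coalesce:
\[
\mathcal M_s^0(y,y';\rmd x,\rmd x'):=\M_s(y,\rmd x)\M_s(y',\rmd x'),\qquad
\mathcal M_s^1(y,y';\rmd x,\rmd x'):=\M_s(y,\rmd x)\delta_x(\rmd x'),
\]
where $y,y'$ are omitted if $s=0$. The coalescence measure of $b\in\B_t$ is
\[
\Q_{b,t}(\rmd x_{0:t},\rmd x'_{0:t}):=\mathcal M_0^{b_0}(\rmd x_0,\rmd x_0')\prod_{s=1}^t g_{s-1}^{\otimes2}(x_{s-1},x'_{s-1})\,\mathcal M_s^{b_s}(x_{s-1},x'_{s-1};\rmd x_s,\rmd x'_s).
\]
At an earlier time $s$, the subscript $b$ stands for $b_{0:s}$. Direct integration gives
\begin{equation}\label{eq:special}
\Q_{\zero,t}=\gamma_{0:t}\otimes\gamma_{0:t},\qquad
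\Q_{e_s,t}(H^{\otimes2})=\gamma_s(\one)\gamma_s\big(\mathbf Q_{s+1:t}[H]^2\big)
\end{equation}
for bounded $H$ depending on $x_{s:t}$ only. For $h\in\Fb(\X)$, write $h_t(x_{0:t}):=h(x_t)$. The asymptotic variance of $\gamma_t^N(h)$ (see \cite{delmoral,lee}) is then
\begin{equation}\label{eq:avar}
\V_{\gamma,t}^\infty(h):=\sum_{s=0}^t\big\{\gamma_s(\one)\gamma_s\big(\mathbf Q_{s+1:t}[h_t]^2\big)-\gamma_t(h)^2\big\}
=\sum_{s=0}^t\big(\Q_{e_s,t}-\Q_{\zero,t}\big)(h_t^{\otimes2}).
\end{equation}

To estimate $\Q_{b,t}$, take random $N\times N$ stochastic matrices $\beta=(\beta_s)_{s\ge1}$. With the particles and the matrices held fixed, run a Markov chain $(K_s^1,K_s^2)$ backward in time. It is uniform on $[N]^2$ at time $t$. It moves from $(i,j)$ at time $s$ to $(k,\ell)$ at time $s-1$ with probability $\beta_s(i,k)\beta_s(j,\ell)$ if $i\neq j$, and with probability $\beta_s(i,k)\W_{s-1}^\ell$ if $i=j$. Let $\E_\beta$ be the expectation over this chain, and let $\mathrm I_{b,t}$ be the indicator that $K_s^1=K_s^2$ at exactly those $s\le t$ for which $b_s=1$. Writing $\xi^{k_{0:t}}:=(\xi_0^{k_0},\dots,\xi_t^{k_t})$, define
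\begin{equation}\label{eq:estimator}
\Q_{b,t}^N(h):=\frac{\gamma_t^N(\one)^2}{\pi_b}\,\E_\beta\big[\mathrm I_{b,t}\,h(\xi^{K^1_{0:t}},\xi^{K^2_{0:t}})\big],\qquad
\pi_b:=\prod_{s=0}^t\Big(\frac1N\Big)^{b_s}\Big(1-\frac1N\Big)^{1-b_s}.
\end{equation}
The choice $\beta^\GT$ gives the estimator $\Q_{b,t}^{N,\GT}$ of \cite{lee}, and $\beta^\BS$ gives the estimator $\Q_{b,t}^{N,\BS}$ of \cite{jlp}. The latter paper uses three further assumptions, each for all $t\ge1$.
\begin{itemize}
\item[(\textbf{A3})] $m_t>0$ everywhere.
\item[(\textbf{A4})] $m_t\le\sigma_+$ for a finite constant $\sigma_+$.
\item[(\textbf{A5})] $m_t\ge\sigma_-$ for a constant $\sigma_->0$.
\end{itemize}
Its Theorem~4.4 asserts that under (\textbf{A1})--(\textbf{A4}), $\|\Q_{b,t}^{N,\BS}(h)-\Q_{b,t}(h)\|_2\to0$ for all $t\ge0$, $b\in\B_t$ and $h\in\Fb(\X^{2(t+1)})$, and that this norm is $\bigo(1/\sqrt N)$ if (\textbf{A5}) holds too.

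\section{Convergence of the backward sampling estimators}
\label{sec:main}

Only (\textbf{A1}) and (\textbf{A2}) are assumed in this section. We first bound the error of \eqref{eq:estimator}, and then turn to the two cheaper variance estimators of \cite{jlp}.

\subsection{Term by term estimator}

Call the stochastic matrices $\beta$ \emph{admissible} if, for every $t\ge1$, the matrix $\beta_t$ is $\F_t$-measurable, the variables
\[
Z_t^i:=\big(\xi_t^i,\beta_t(i,\cdot)\big),\qquad i\in[N],
\]
are independent given $\F_{t-1}$, and
\begin{equation}\label{eq:admissible}
\E_{t-1}\big[\beta_t(i,k)f(\xi_t^i)\big]=\W_{t-1}^k\,\M_t[f](\xi_{t-1}^k),\qquad i,k\in[N],\quad f\in\Fb(\X).
\end{equation}
We also put $Z_0^i:=\xi_0^i$. No other property of $\beta$ will be used.

\begin{lemma}\label{lem:admissible}
Both $\beta^\BS$ and $\beta^\GT$ are admissible.
\end{lemma}

\begin{proposition}\label{prop:mean}
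Let $\beta$ be admissible, $t\ge0$, $b\in\B_t$ and $h\in\Fb(\X^{2(t+1)})$. Then $\E[\Q_{b,t}^N(h)]=\Q_{b,t}(h)$ and, if $t\ge1$,
\begin{equation}\label{eq:mean}
\E_{t-1}\big[\Q_{b,t}^N(h)\big]=\Q_{b,t-1}^N\big(g_{t-1}^{\otimes2}\mathcal M_t^{b_t}[h]\big),
\end{equation}
where $\mathcal M_t^{b_t}$ integrates the coordinates $(x_t,x'_t)$ of $h$.
\end{proposition}

These two facts are essentially Lemma~4.1 and Proposition~4.3 of \cite{jlp}. For genealogies, the martingale property \eqref{eq:mean} is also found in \cite[Lemma~4.1]{du} and \cite[Theorem~3.8]{chr}. We prove them again in Sections~\ref{proof:prelim} and~\ref{proof:mean}.

The key estimate concerns the weight that $\Q_{b,t}^N$ gives to the pairs of trajectories whose first member ends at particle $i$:
\[
r_t(i):=\frac{\gamma_t^N(\one)^2}{\pi_b}\,\E_\beta\big[\mathrm I_{b,t}\,\ind_{K_t^1=i}\big].
\]

\begin{proposition}\label{prop:rows}
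If $\beta$ is admissible, then for all $t\ge0$ and $b\in\B_t$,
\[
\E\Big[\sum_{i=1}^N r_t(i)^2\Big]\le\frac{(2G_\infty^4)^t}{N}.
\]
\end{proposition}

The proof is in Section~\ref{proof:rows}, and it is where we depart from \cite{jlp}. Expanding a square produces products $\beta_t^\BS(i,k)\beta_t^\BS(i,k')$ of two entries in one row. Their mean is an integral with the random density $p_t^N$ in the denominator, and (\textbf{A3})--(\textbf{A5}) are there to control such terms. The \textit{PaRIS} analogue of $\sum_i r_t(i)^2$ does occur in \cite[Section~A.10]{jlp}, but as one of several remainders whose recursion still contains these terms. We instead use that each row is a probability vector, and apply Jensen's inequality before taking expectations. The row then enters linearly, its mean is given by \eqref{eq:admissible}, and the recursion closes.

\begin{thm}\label{thm:main}
Assume \textup{(\textbf{A1})} and \textup{(\textbf{A2})}, and let $\beta$ be admissible. For all $N\ge2$, $t\ge0$, $b\in\B_t$ and $h\in\Fb(\X^{2(t+1)})$,
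\begin{equation}\label{eq:main}
\big\|\Q_{b,t}^N(h)-\Q_{b,t}(h)\big\|_2^2\le\frac{2^{t+3}G_\infty^{4t}\,|h|_\infty^2}{N}.
\end{equation}
In particular, both conclusions of \cite[Theorem~4.4]{jlp} hold without \textup{(\textbf{A3})--(\textbf{A5})}.
\end{thm}

The proof is in Section~\ref{proof:main}. The constant is exponential in $t$, and we make no claim about long-term stability. By \eqref{eq:avar}, for $h\in\Fb(\X)$ the term by term estimator
\[
\overline\V_{\gamma,t}^N(h):=\sum_{s=0}^t\big(\Q^N_{e_s,t}-\Q^N_{\zero,t}\big)(h_t^{\otimes2})
\]
is unbiased for $\V_{\gamma,t}^\infty(h)$ and has $\mathbf{L}_2$ error $\bigo(1/\sqrt N)$.

\begin{rem}
Given all the particle locations, the ancestors $A_{s-1}^i$ are independent with laws $\beta_s^\BS(i,\cdot)$; see \cite{chopinsingh} and \cite[Section~2.4]{dau}. Each term of \eqref{eq:estimator} uses each row of each $\beta_s$ at most once. Hence $\Q_{b,t}^{N,\BS}(h)$ is the conditional mean of $\Q_{b,t}^{N,\GT}(h)$ given the locations, and its variance is never larger. One could transfer the bound of \cite{lee} in this way, but the work would then lie in that bound. Our proof uses neither fact, and it reproves that bound for a constant number of particles.
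\end{rem}

\subsection{Estimator with reduced computational cost}

The estimator recommended in \cite{jlp} involves the pattern $\zero$ only:
\[
\V_{\gamma,t}^N(h):=N\big\{\gamma_t^N(h)^2-\Q^N_{\zero,t}(h_t^{\otimes2})\big\}.
\]
As in \cite{lee,jlp}, we pass to it through the identity $\sum_b\mathrm I_{b,t}=1$, which gives, for bounded $H$,
\begin{equation}\label{eq:sum}
\sum_{b\in\B_t}\pi_b\,\Q_{b,t}^N(H)=\gamma_t^N(\one)^2\,\E_\beta\big[H(\xi^{K^1_{0:t}},\xi^{K^2_{0:t}})\big].
\end{equation}

\begin{corollary}\label{cor:reduced}
If $\beta$ is admissible, then $\|\V_{\gamma,t}^N(h)-\V_{\gamma,t}^\infty(h)\|_2=\bigo(1/\sqrt N)$ for all $t\ge0$ and $h\in\Fb(\X)$.
\end{corollary}

This strengthens the convergence in probability of \cite[Theorem~4.7]{jlp}. The proof is in Section~\ref{proof:reduced}.

\subsection{The PaRIS estimator}

Fix an integer $M\ge1$. At each time $t\ge1$, after the particles, draw conditionally independent indices $J_{i,t-1}^a\sim\beta_t^\BS(i,\cdot)$ for $i\in[N]$ and $a\in[M]$. These are included in $\F_t$. Starting from $\widetilde{\mathcal T}_0^b(i,j):=\ind_{i\ne j,\,b_0=0}+\ind_{i=j,\,b_0=1}$, set
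\begin{equation}\label{eq:paris}
\widetilde{\mathcal T}_t^b(i,j):=\frac1M\sum_{a=1}^M
\begin{cases}
\ind_{i\ne j}\,\widetilde{\mathcal T}_{t-1}^b(J_{i,t-1}^a,J_{j,t-1}^a)&\text{if }b_t=0,\\[2pt]
\ind_{i=j}\sum_{\ell}\W_{t-1}^\ell\,\widetilde{\mathcal T}_{t-1}^b(J_{i,t-1}^a,\ell)&\text{if }b_t=1.
\end{cases}
\end{equation}
For $h\in\Fb(\X^2)$, seen as a function of $(x_t,x'_t)$, the \textit{PaRIS} estimator of \cite{jlp} is
\[
\widetilde\Q_{b,t}^{N,M}(h):=\frac{\gamma_t^N(\one)^2}{\pi_bN^2}\sum_{i,j}\widetilde{\mathcal T}_t^b(i,j)\,h(\xi_t^i,\xi_t^j).
\]

\begin{corollary}\label{cor:paris}
For every $M\ge1$ and $h\in\Fb(\X^2)$, the bound \eqref{eq:main} holds for $\widetilde\Q_{b,t}^{N,M}(h)$. The estimators $\overline\V_{\gamma,t}^N$ and $\V_{\gamma,t}^N$ still have $\mathbf{L}_2$ error $\bigo(1/\sqrt N)$ when $\Q^N$ is replaced by $\widetilde\Q^{N,M}$.
\end{corollary}

This contains Theorems~4.9 and~4.10 of \cite{jlp}. The proof is in Section~\ref{proof:paris}.

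\section{Application to the FFBS}
\label{sec:ffbs}

We now deduce the remaining convergence theorem of \cite{jlp}, under its original assumptions (\textbf{A1})--(\textbf{A4}). Here $\beta=\beta^\BS$.

\subsection{FFBS algorithm}

Put $\gamma_{0:t}^N(f):=\gamma_t^N(\one)\E_\beta[f(\xi^{K^1_{0:t}})]$. The smoothing distribution and its \emph{Forward Filtering Backward Smoothing} (FFBS) approximation are
\[
\phi_{0:t|t}(f):=\frac{\gamma_{0:t}(g_tf)}{\gamma_{0:t}(g_t)},\qquad
\phi^N_{0:t|t}(f):=\frac{\gamma^N_{0:t}(g_tf)}{\gamma^N_{0:t}(g_t)}.
\]
For $s\ge1$, $f\in\Fb(\X^{s+1})$ and $x\in\X$, let $f^x(y_{0:s-1}):=g_{s-1}(y_{s-1})m_s(y_{s-1},x)f(y_{0:s-1},x)$. By Bayes' formula, the backward kernel on paths and its particle version are
\begin{equation}\label{eq:T}
\T_s[f](x)=\frac{\gamma_{0:s-1}(f^x)}{\gamma_{0:s-1}(\one^x)},\qquad
\T_s^N[f](x)=\frac{\gamma^N_{0:s-1}(f^x)}{\gamma^N_{0:s-1}(\one^x)}.
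\end{equation}
Both are the identity for $s=0$.

\subsection{Asymptotic variance estimator}

Let $h:=\tilde h_{0:t}$ be an additive functional, where $\tilde h_{s:u}:=\sum_{n=s}^{u-1}\tilde h_n(x_n,x_{n+1})$ and each $\tilde h_n$ is bounded. Set
\[
H_s:=g_t(x_t)\big\{\T_s[\tilde h_{0:s}](x_s)+\tilde h_{s:t}-\phi_{0:t|t}(h)\big\},
\]
and define $H_s^N$ in the same way from $\T_s^N$ and $\phi^N_{0:t|t}$. The asymptotic variance of $\phi^N_{0:t|t}(h)$, found in \cite{douc}, and its estimator from \cite{jlp} are
\[
\V_{0:t|t}^{\mathrm{FFBS}}(h):=\sum_{s=0}^t\frac{\gamma_s(\one)\gamma_s\big(\mathbf Q_{s+1:t}[H_s]^2\big)}{\gamma_{t+1}(\one)^2},\qquad
\V_{0:t|t}^{N,\BS}(h):=\sum_{s=0}^t\frac{\Q_{e_s,t}^{N,\BS}(H_s^N\otimes H_s^N)}{\gamma^N_{t+1}(\one)^2}.
\]

\begin{corollary}\label{cor:ffbs}
Assume \textup{(\textbf{A1})--(\textbf{A4})} and let $s\le t$. For $q=1,2$, let $f_q\in\Fb(\X^{s+1})$, let $c_q,d_q$ be bounded measurable functions of $x_{s:t}$, and put
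\[
F_q:=\T_s[f_q](x_s)\,c_q+d_q,\qquad F_q^N:=\T^N_s[f_q](x_s)\,c_q+d_q .
\]
Then $\Q_{e_s,t}^{N,\BS}(F_1^N\otimes F_2^N)\to\Q_{e_s,t}(F_1\otimes F_2)$ in $\mathbf{L}_2$. Moreover, $\V_{0:t|t}^{N,\BS}(h)\to\V_{0:t|t}^{\mathrm{FFBS}}(h)$ in probability.
\end{corollary}

This contains \cite[Theorem~5.2]{jlp}. The proof is in Section~\ref{proof:ffbs}.

\appendix
\section{Proofs}

\subsection{Preliminaries}
\label{proof:prelim}

Writing out the expectation in \eqref{eq:estimator} gives
\begin{equation}\label{eq:product}
\Q_{b,t}^N(h)=\sum_{k_{0:t},\,\ell_{0:t}}\mu_0(k_0,\ell_0)\Big\{\prod_{s=1}^tL_s(k_{s-1},\ell_{s-1};k_s,\ell_s)\Big\}\,h(\xi^{k_{0:t}},\xi^{\ell_{0:t}}),
\end{equation}
where $\mu_0$ is the uniform law on $\{i\ne j\}$ if $b_0=0$ and on $\{i=j\}$ if $b_0=1$, and
\begin{equation}\label{eq:L}
L_s(k,\ell;i,j):=\frac{\Omega_{s-1}^2}{N}\,\beta_s(i,k)\times
\begin{cases}
\ind_{i\ne j}\,\beta_s(j,\ell)/(N-1)&\text{if }b_s=0,\\
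\ind_{i=j}\,\W_{s-1}^\ell&\text{if }b_s=1.
\end{cases}
\end{equation}
For fixed $N$, all these variables are bounded. The total weight $\mu_t(i,j)\ge0$ of the terms of \eqref{eq:product} with $(k_t,\ell_t)=(i,j)$ satisfies
\begin{equation}\label{eq:mu}
\mu_t(i,j)=\sum_{k,\ell}\mu_{t-1}(k,\ell)L_t(k,\ell;i,j),\qquad r_t(i)=\sum_j\mu_t(i,j).
\end{equation}
The matrix $\mu_t$ is symmetric: $\mu_0$ is symmetric, a step with $b_t=0$ preserves symmetry, and a step with $b_t=1$ gives a diagonal matrix.

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
For $\beta^\GT$, admissibility is the definition of the algorithm. Given $\F_{t-1}$, the row $\beta_t^\BS(i,\cdot)$ is a function of $\xi_t^i$ alone, so the $Z_t^i$ are independent. Integrating against the density $p_t^N$ of $\xi_t^i$ cancels the denominator of $\beta_t^\BS(i,k)$. Since the numerator vanishes wherever $p_t^N$ does, this gives \eqref{eq:admissible}.
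\end{proof}

We use the following standard form of the Efron--Stein inequality \cite{efron}; see \cite[Section~3.1]{blm}.

\begin{lemma}\label{lem:es}
Let $Y,Y_1,\dots,Y_N$ be bounded functions of independent variables $Z^1,\dots,Z^N$, where $Y_i$ does not depend on $Z^i$. Then $\Var[Y]\le\sum_i\E[(Y-Y_i)^2]$.
\end{lemma}

\begin{proof}
The maps $P_i:=\E[\,\cdot\mid Z^{1:i}]-\E[\,\cdot\mid Z^{1:i-1}]$ are orthogonal projections in $\mathbf{L}_2$, and $\Var[Y]=\sum_i\|P_iY\|_2^2$. Independence gives $P_iY_i=0$, so $\|P_iY\|_2\le\|Y-Y_i\|_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}
\label{proof:mean}

Let $t\ge1$ and $F\in\Fb(\X^2)$. By \eqref{eq:admissible} and the conditional independence of the $Z_t^i$,
\[
\E_{t-1}\Big[\sum_{i,j}L_t(k,\ell;i,j)F(\xi_t^i,\xi_t^j)\Big]
=\omega_{t-1}^k\omega_{t-1}^\ell\,\mathcal M_t^{b_t}[F](\xi_{t-1}^k,\xi_{t-1}^\ell).
\]
Indeed, $\Omega_{t-1}\W_{t-1}^k=\omega_{t-1}^k$, and each of the $N(N-1)$ pairs $i\ne j$ (if $b_t=0$) or $N$ pairs $i=j$ (if $b_t=1$) contributes an equal share of the right side. Applying this in \eqref{eq:product}, with the coordinates before time $t$ held fixed, gives \eqref{eq:mean}. Unbiasedness is clear for $t=0$. It follows for all $t$ by induction, since $\Q_{b,t}(h)=\Q_{b,t-1}(g_{t-1}^{\otimes2}\mathcal M_t^{b_t}[h])$. \qed

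\subsection{Proof of Proposition~\ref{prop:rows}}
\label{proof:rows}

The case $t=0$ holds because $r_0(i)=1/N$. Let $t\ge1$, and drop the subscript $t-1$ from $\omega$, $\Omega$ and $\W$. By \eqref{eq:L} and \eqref{eq:mu},
\[
r_t(i)=\frac{\Omega}{N}\sum_k\beta_t(i,k)\sum_\ell\mu_{t-1}(k,\ell)\,U_i(\ell),\qquad
U_i(\ell):=
\begin{cases}
\dfrac{\Omega}{N-1}\displaystyle\sum_{j\ne i}\beta_t(j,\ell)&\text{if }b_t=0,\\
\omega^\ell&\text{if }b_t=1.
\end{cases}
\]
Given $\F_{t-1}$, the rows of $\beta_t$ are independent, so $U_i$ is independent of $\beta_t(i,\cdot)$. The entry $\beta_t(j,\ell)$ lies in $[0,1]$ and has mean $\W^\ell$ by \eqref{eq:admissible}, so its variance is at most $\W^\ell(1-\W^\ell)$. Since $\Omega-\omega^\ell\le(N-1)G_\infty$, we get in both cases
\[
\E_{t-1}\big[U_i(\ell)^2\big]\le(\omega^\ell)^2+\frac{\omega^\ell(\Omega-\omega^\ell)}{N-1}\le2G_\infty^2 .
\]
Now apply Jensen's inequality to the probability vector $\beta_t(i,\cdot)$ and use its independence from $U_i$. Then apply Minkowski's inequality to the sum over $\ell$:
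\begin{align*}
\E_{t-1}\big[r_t(i)^2\big]
&\le\frac{\Omega^2}{N^2}\sum_k\W^k\,\E_{t-1}\Big[\Big(\sum_\ell\mu_{t-1}(k,\ell)U_i(\ell)\Big)^2\Big]\\
&\le\frac{2G_\infty^2\Omega^2}{N^2}\sum_k\W^k\,r_{t-1}(k)^2
\le\frac{2G_\infty^4}{N}\sum_k r_{t-1}(k)^2 .
\end{align*}
The last step uses $\Omega^2\W^k=\Omega\,\omega^k\le NG_\infty^2$. Summing over $i$ and taking expectations completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $|h|_\infty\le1$ and $Y:=\Q_{b,t}^N(h)$. Obtain $Y_i$ from \eqref{eq:product} by deleting the terms with $k_t=i$ or $\ell_t=i$. Given $\F_{t-1}$, the variable $Y$ is a function of the independent variables $Z_t^1,\dots,Z_t^N$, and $Y_i$ does not involve $Z_t^i$. Since $\mu_t$ is symmetric, $|Y-Y_i|\le2r_t(i)$. Lemma~\ref{lem:es}, applied conditionally, and Proposition~\ref{prop:rows} give
\[
\E\big[\Var_{t-1}[Y]\big]\le4\,\E\Big[\sum_i r_t(i)^2\Big]\le\frac{4(2G_\infty^4)^t}{N}.
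\]
Let $v_t$ be the supremum of $\Var[\Q_{b,t}^N(h)]$ over $|h|_\infty\le1$. We have just shown that $v_0\le4/N$. For $t\ge1$, the test function on the right of \eqref{eq:mean} is bounded by $G_\infty^2$, so the law of total variance yields
\[
v_t\le G_\infty^4\,v_{t-1}+\frac{4(2G_\infty^4)^t}{N}.
\]
Hence $v_t\le4(2^{t+1}-1)G_\infty^{4t}/N$. As the estimator is unbiased and linear in $h$, \eqref{eq:main} follows. By Lemma~\ref{lem:admissible}, it applies to $\beta^\BS$. \qed

\subsection{Proof of Corollary~\ref{cor:reduced}}
\label{proof:reduced}

For $H=h_t^{\otimes2}$, the right side of \eqref{eq:sum} is $\gamma_t^N(h)^2$. Since $\sum_b\pi_b=1$,
\[
\V_{\gamma,t}^N(h)=\sum_{b\ne\zero}N\pi_b\,\big(\Q_{b,t}^N-\Q_{\zero,t}^N\big)(h_t^{\otimes2}).
\]
Here $N\pi_{e_s}=(1-1/N)^t=1+\bigo(1/N)$, and $N\pi_b\le1/N$ when $b$ has at least two nonzero entries. Theorem~\ref{thm:main} and \eqref{eq:avar} give the claim. \qed

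\subsection{Proof of Corollary~\ref{cor:paris}}
\label{proof:paris}

For $\mathbf a=(a_1,\dots,a_t)\in[M]^t$, let $\beta_s^{\mathbf a}(i,k)$ be the indicator of $J_{i,s-1}^{a_s}=k$. Given $\F_{s-1}$, the pairs $(\xi_s^i,J_{i,s-1}^{a_s})$, $i\in[N]$, are independent. Given also $\xi_s^i$, the mean of $\beta_s^{\mathbf a}(i,k)$ is $\beta_s^\BS(i,k)$. Thus $\beta^{\mathbf a}$ is admissible up to time $t$. Call $\Q_{b,t}^{N,\mathbf a}$ the associated estimator.

Apart from the scalar factors, which are collected in $\gamma_t^N(\one)^2/(\pi_bN^2)$, the recursion \eqref{eq:paris} is the average over $a_t$ of the linear recursion \eqref{eq:mu} for $\beta_t^{\mathbf a}$. By induction,
\[
\widetilde\Q_{b,t}^{N,M}(h)=\frac1{M^t}\sum_{\mathbf a\in[M]^t}\Q_{b,t}^{N,\mathbf a}(h).
\]
The two variance estimators are affine in these quantities, so they are averages of the same kind. We conclude by Minkowski's inequality, Theorem~\ref{thm:main} and Corollary~\ref{cor:reduced}. \qed

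\subsection{Proof of Corollary~\ref{cor:ffbs}}
\label{proof:ffbs}

Take $H=f\otimes\one$ in \eqref{eq:sum}. Since $\pi_\zero\to1$, Theorem~\ref{thm:main} shows that $\gamma_t^N(\one)\gamma_{0:t}^N(f)\to\gamma_t(\one)\gamma_{0:t}(f)$ in probability. The choice $f=\one$ gives $\gamma_t^N(\one)\to\gamma_t(\one)>0$. Therefore
\begin{equation}\label{eq:lln}
\gamma_{0:t}^N(f)\to\gamma_{0:t}(f)\quad\text{in probability, for all $t$ and all bounded $f$.}
\end{equation}

For $s=0$, the first claim is Theorem~\ref{thm:main}. Let $s\ge1$ and $\Delta_N:=\sum_{q=1}^2|\T_s^N[f_q]-\T_s[f_q]|$. Below, $C$ denotes deterministic constants that do not depend on $N$. Clearly $\Delta_N\le C$. In \eqref{eq:T}, the integrands are bounded by (\textbf{A4}) and the denominators are positive by (\textbf{A3}). So for each $x$, \eqref{eq:lln} gives, in probability,
\[
\Delta_N(x)\to0,\qquad
p_s^N(x)=\frac{\gamma_{0:s-1}^N(\one^x)}{\gamma_{0:s-1}^N(g_{s-1})}\to p_s(x):=\frac{\gamma_{0:s-1}(\one^x)}{\gamma_{0:s-1}(g_{s-1})}.
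\]
Both $p_s^N$ and $p_s$ are probability densities, so $\nu((p_s^N-p_s)^+)=\nu((p_s-p_s^N)^+)$, as in Scheff\'e's lemma. By dominated convergence,
\[
\E\big[\Delta_N(\xi_s^1)^2\big]=\E\big[\nu(\Delta_N^2p_s^N)\big]
\le\E\big[\nu(\Delta_N^2p_s)\big]+C\,\E\big[\nu((p_s-p_s^N)^+)\big]\to0 .
\]

Every pair of paths charged by $\Q_{e_s,t}^N$ has $x_s=x'_s$. Hence
\[
\big|\Q_{e_s,t}^N(F_1^N\otimes F_2^N-F_1\otimes F_2)\big|\le CD_N,\qquad D_N:=\Q_{e_s,t}^N\big(\Delta_N(x_s)\big).
\]
The function $\Delta_N$ is determined by $\F_{s-1}$, so it is held fixed by the conditioning in \eqref{eq:mean} at the times $t,\dots,s+1$. Using \eqref{eq:mean} at these times, then the Cauchy--Schwarz inequality and Proposition~\ref{prop:rows}, we get
\[
\E[D_N]\le G_\infty^{2(t-s)}\,\E\Big[\sum_i r_s(i)\Delta_N(\xi_s^i)\Big]\le C\,\|\Delta_N(\xi_s^1)\|_2\to0 .
\]
Moreover $0\le D_N\le C\Q_{e_s,t}^N(\one)$, and this upper bound converges in $\mathbf{L}_2$. The variables $D_N^2$ are thus uniformly integrable, and $\|D_N\|_2\to0$. Theorem~\ref{thm:main}, applied to $F_1\otimes F_2$, now gives the first claim.

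Finally, $\Q_{e_s,t}^N(H_s^N\otimes H_s^N)$ is a quadratic polynomial in $\phi_{0:t|t}^N(h)$ whose coefficients converge by the first claim. By \eqref{eq:lln}, $\phi_{0:t|t}^N(h)\to\phi_{0:t|t}(h)$ and $\gamma_{t+1}^N(\one)\to\gamma_{t+1}(\one)$ in probability. So $\V_{0:t|t}^{N,\BS}(h)$ tends in probability to $\sum_s\Q_{e_s,t}(H_s^{\otimes2})/\gamma_{t+1}(\one)^2$, which equals $\V_{0:t|t}^{\mathrm{FFBS}}(h)$ by \eqref{eq:special}. \qed

\end{document}
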